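# A short proof of the stable limit theorem for empirical processes on Vapnik–Červonenkis classes of functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romo (1991) characterized the convergence of the empirical process, normalized by $n^{1/p}$, to a $p$-stable Radon law on supremum measurable Vapnik–Červonenkis classes with finite envelope. The process is centered, with bounded means, if $1<p<2$, and symmetrized if $p=1$. We give a direct proof that uses no covering numbers, no chaining and no limit theory for triangular arrays. One short chaining lemma extends it to classes with a finite uniform entropy integral, and so gives the rest of Romo's theorem.

**Key Words.** Empirical processes; Vapnik–Červonenkis classes; stable limits; Rademacher averages.

## 1. Introduction

Romo (1991) obtained a non-Gaussian counterpart of the central limit theorem of Alexander (1987) for Vapnik–Červonenkis (VC) classes of functions. This note gives a simpler proof of his Theorems 2.1, 2.2 and 2.4 and Corollaries 2.3 and 2.5, under his hypotheses. The cases $p=1$ and $1<p<2$ are treated together.

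Let $(S,\mathcal S,P)$ be a probability space. The pairs $(X_i,\varepsilon_i)$ are the coordinates of $(S\times\{-1,1\})^{\mathbb N}$, with the completed product measure $\Pr$ under which $X_i$ has law $P$ and $\varepsilon_i$ is an independent fair sign. (Realizing the signs on $[0,1]$, as Romo does, gives the same outer expectations.) We write $P^*$, $\Pr^*$ and $E^*$ for outer probability and expectation.

Throughout, $\mathcal F$ is a class of measurable real functions whose envelope $F=\sup_{f\in\mathcal F}|f|$ is finite everywhere. Let $\|\cdot\|$ be the norm of $\ell^\infty(\mathcal F)$ and put $\xi(x)=(f(x))_{f\in\mathcal F}$, so that $\|\xi(x)\|=F(x)$. Fix $1\le p<2$, assume $\mathcal F\subset\mathcal L_1(P)$ if $p>1$, and set

$$a_n=n^{1/p},\qquad Z_n=a_n^{-1}\sum_{i=1}^nY_i,\qquad Y_i(f)=\begin{cases}f(X_i)-Pf,&p>1,\\ \varepsilon_if(X_i),&p=1.\end{cases}$$

Of the assumption that $\mathcal F$ is *supremum measurable*, we use only that $\|\sum_{i\le n}c_i\xi(X_i)\|$ is measurable for all $n$ and all $c_i\in\{-1,0,1\}$.

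The sequence $Z_n$ *converges in law* to a Radon probability measure $\mu$ if $E^*H(Z_n)\to\int H\,d\mu$ for all bounded continuous $H$. It is *eventually tight* if for each $\alpha>0$ there is a compact $K$ such that $\limsup_n\Pr^*\{Z_n\notin G\}<\alpha$ for all open $G\supset K$. Convergence implies eventual tightness, by the portmanteau theorem. Written out, Romo's two conditions are the following.

**(i)** For each $\delta>0$, $\sup_n nP^*\{F>\delta a_n\}<\infty$. Moreover, for each $\delta,\alpha>0$ there is a compact $K\subset\ell^\infty(\mathcal F)$ such that, for all open $G\supset K$,
$$\limsup_n\, nP^*\{\xi/a_n\notin G,\ F>\delta a_n\}<\alpha .$$

**(ii)** The finite-dimensional distributions of $Z_n$ converge.

Since $a_{n+1}/a_n\le2$, the first part of (i), for one $\delta$ or for all, is equivalent to
$$\kappa:=\sup_{t>0}t^pP^*\{F>t\}<\infty.\tag{1.1}$$

The class $\mathcal F$ is a *VC class* if, for some $V$, the sets
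$$\Gamma_f=\{(x,t):0\le t\le f(x)\text{ or }f(x)\le t\le0\},\qquad f\in\mathcal F,$$
shatter no $V$ points of $S\times\mathbb R$. For finite $T\subset S$ with $\sum_TF^2>0$, put $d_T(f,g)^2=\sum_T(f-g)^2/\sum_TF^2$. Let $N^{(2)}(u)$ be the supremum over $T$ of the number of $d_T$-balls of radius $u$ needed to cover $\mathcal F$. Romo's entropy condition is
$$\int_0^1\bigl(\log N^{(2)}(u)\bigr)^{1/2}du<\infty.\tag{1.2}$$
As $N^{(2)}$ is nonincreasing, (1.2) implies the case $r=2$ of the weaker condition
$$\log N^{(2)}(u)\le Au^{-r}\quad(0<u<1),\qquad\text{for some }A,r>0\text{ with }1-1/r<1/p.\tag{1.3}$$

We use the following textbook facts. Parts (a) and (c) are in van der Vaart and Wellner (1996, Section 1.2 and Lemma 2.3.1), and (b) is in van der Vaart (1998, Theorem 18.14). Part (d) is Hoeffding's bound for a finite maximum (see Baraud (2014), Lemma 2), and (e) follows from the lemma of Sauer (1972).

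**PROPOSITION 1.1.**

(a) *Every function $h\ge0$ on a probability space has a measurable cover $h^*\ge h$, which is almost surely its least measurable majorant. The probability of $\{h^*>t\}$ is the outer probability of $\{h>t\}$. On a product space, a function of certain coordinates has a cover depending only on those coordinates.*

(b) *The* oscillation *of a finite partition of $\mathcal F$ is the seminorm*
$$\omega(z)=\sup\{|z(f)-z(g)|:f,g\text{ in the same cell}\}\le2\|z\|.$$
*Suppose that the finite-dimensional distributions of $Z_n\in\ell^\infty(\mathcal F)$ converge, and that for each $\eta>0$ some finite partition satisfies $\limsup_n\Pr^*\{\omega(Z_n)>\eta\}<\eta$. Then $Z_n$ converges in law to a Radon measure, which is determined by its finite-dimensional distributions.*

(c) *For any class $\mathcal H$ of integrable functions,*
$$E^*\sup_{h\in\mathcal H}\Bigl|\sum_{i\le n}(h(X_i)-Ph)\Bigr|\le2E^*\sup_{h\in\mathcal H}\Bigl|\sum_{i\le n}\varepsilon_ih(X_i)\Bigr|.$$

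(d) *If $U$ is a set of at most $M$ vectors of Euclidean length at most $\sigma$, then $E\max_{v\in U}|\sum_i\varepsilon_iv_i|\le\sigma\sqrt{2\log(2M)}$.*

(e) *A class of sets that shatters no $V$ points has at most $(m+1)^V$ traces on any $m$ points.*

Below, $C$ is a constant that may change from line to line and depends only on $p$, $P$ and $\mathcal F$. The size of $\mathcal F$ enters the proof only through the next lemma.

**LEMMA 1.2.** *If $\mathcal F$ is a VC class or satisfies (1.3), there is $\theta\in(0,1/p)$ such that, for all $m$ and all $x_1,\dots,x_m\in S$,*
$$R:=E\Bigl\|\sum_{i=1}^m\varepsilon_i\xi(x_i)\Bigr\|\le Cm^\theta\max_{i\le m}F(x_i).\tag{1.4}$$

PROOF. Put $b=\max_iF(x_i)$ and assume $b>0$.

*VC classes.* There are only $2^m$ sign vectors, so it suffices to bound $R$ uniformly over finite subclasses. We have
$$f(x_i)=\int_{-b}^b\operatorname{sgn}(t)\,1_{\Gamma_f}(x_i,t)\,dt.$$
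For fixed $t$, the vector $(1_{\Gamma_f}(x_i,t))_{i\le m}$ has length at most $\sqrt m$ and, by (e), takes at most $(m+1)^V$ values. Applying (d) under the integral gives
$$R\le2b\sqrt{2m\log(2(m+1)^V)}.$$
So any $\theta\in(1/2,1/p)$ works.

*Classes satisfying (1.3).* Since $p<2$, we may increase $r$ so that $r>2$. Suppose first that all points of $T=\{x_1,\dots,x_m\}$ occur equally often in the list. The vectors $v(f)=(f(x_i))_{i\le m}$ then satisfy
$$|v(f)|\le b\sqrt m,\qquad |v(f)-v(g)|\le b\sqrt m\,d_T(f,g).$$
Hence there are maps $v_k$ on $\mathcal F$, with $v_0=0$, that take at most $\exp(A2^{kr})$ values and satisfy $|v-v_k|\le2^{-k}b\sqrt m$. The increment $v_k-v_{k-1}$ has length at most $3\cdot2^{-k}b\sqrt m$ and takes at most $\exp(2A2^{kr})$ values.

Choose $l$ with $2^l\le m^{1/r}<2^{l+1}$ and write $v=\sum_{k=1}^l(v_k-v_{k-1})+(v-v_l)$. Apply (d) to the increments and the Cauchy–Schwarz inequality to the remainder:
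$$R\le Cb\sqrt m\sum_{k=1}^l2^{k(r/2-1)}+2^{-l}bm\le Cb\,m^{1-1/r}.$$

For a general list, write the multiplicities in binary. This splits the list into at most $1+\log_2m$ lists of the kind just treated. So any $\theta\in(1-1/r,1/p)$ works. ∎

We now compare with earlier work. For sufficiency, Romo combines three results: a convergence criterion of Andersen, Giné and Zinn (1988) for infinitely divisible limits, the entropy inequality for subgaussian processes, and the Dudley–Pollard bound on covering numbers of VC classes. For necessity he uses Ottaviani's inequality for nonmeasurable elements, an equicontinuity characterization of tightness, and an Arzelà–Ascoli construction. Arcones (1999) later studied general triangular arrays indexed by manageable classes, with stable limits as a special case.

The proof below rests on three observations.

- The compact set needed in (i) is $K-K$, where $K$ is a compact set for the sums. A second moment estimate shows this.
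- Large summands need no limit theory, since the triangle inequality bounds their oscillation.
- Small summands need only the crude bound (1.4), because $p<2$ leaves a power of $m$ to spare.

For VC classes this removes entropy and chaining altogether. For the entropy classes, the chaining step in Lemma 1.2 remains.

The individual devices are not new. Separating large from small summands is classical and underlies the criterion of Andersen, Giné and Zinn. Integration over level sets combined with Sauer's lemma is used by Baraud (2014), and chaining under uniform entropy by Pollard (1982). Inequality (1.4) is an analogue of infratype, and dyadic grouping is standard in the theory of stable type (see Ledoux and Talagrand (1991), Chapter 9). The events in the proof of Theorem 2.1 are of the kind used by Erdős (1949), and difference sets are familiar from tightness arguments for convolution factors (Parthasarathy (1967), Chapter III).

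## 2. Main results

Necessity requires no assumption on the size or measurability of the class.

**THEOREM 2.1.** *Let $1\le p<2$ and let $F$ be finite everywhere. If $p>1$, assume $\sup_{f\in\mathcal F}|Pf|<\infty$. If $Z_n$ is eventually tight, then (i) holds.*

PROOF. Fix $0<\alpha\le1/8$ and take the compact set $K$ given by eventual tightness. Replacing $K$ by $\{cz:0\le c\le1,\ z\in K\}$, we may assume that the distance to $K$ satisfies $d(cz,K)\le d(z,K)$ for $0\le c\le1$. The set $L=K-K$ is compact and symmetric.

Fix $\eta>0$. Let $U_i$, $W$ and $W_i$ be measurable covers of
$$d(Y_i/a_n,L),\qquad d(Z_n,K),\qquad d(Z_n-Y_i/a_n,K),$$
respectively. Then $U_i\le W+W_i$ almost surely. By Proposition 1.1(a), the $U_i$ are i.i.d. and $U_i$ is independent of $W_i$. Up to a permutation of coordinates, $Z_n-Y_i/a_n$ is $(a_{n-1}/a_n)Z_{n-1}$. So for large $n$, both $\Pr\{W>\eta\}$ and $\Pr\{W_i>\eta\}$ are at most $\alpha$.

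Put
$$\lambda=n\Pr\{U_1>2\eta\},\qquad N=\sum_{i=1}^n1\{U_i>2\eta,\ W_i\le\eta\}.$$
Then $EN\ge\lambda/2$ and $EN^2\le E(\sum_i1\{U_i>2\eta\})^2\le\lambda+\lambda^2$. Also, $N>0$ forces $W>\eta$ almost surely. By the Cauchy–Schwarz inequality,
$$\lambda^2/4\le\Pr\{N>0\}\,EN^2\le\alpha(\lambda+\lambda^2),$$
and therefore $\lambda\le8\alpha$.

If $p>1$, then $\|Y_1-\xi(X_1)\|/a_n\to0$ uniformly. If $p=1$, then $Y_1=\pm\xi(X_1)$ and $L=-L$. In both cases,
$$\limsup_n\,nP^*\{d(\xi/a_n,L)>3\eta\}\le8\alpha\qquad\text{for all }\eta>0.\tag{2.1}$$
Since $L$ is bounded, this gives the first part of (i) for one $\delta$, and hence for all. Every open $G\supset L$ contains $\{d(\cdot,L)\le3\eta\}$ for some $\eta$. As $\alpha$ is arbitrarily small, the second part follows too. ∎

We turn to sufficiency.

**THEOREM 2.2.** *Let $1\le p<2$ and let $\mathcal F$ be supremum measurable, with $F$ finite everywhere. Assume (i), (ii) and*

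**(iii)** *$\mathcal F$ is a VC class, or satisfies (1.2), or more generally satisfies (1.3).*

*Then $Z_n$ converges in law in $\ell^\infty(\mathcal F)$ to the $p$-stable Radon measure determined by (ii).*

PROOF. By (i), (1.1) holds. If $p>1$, it gives $PF^*<\infty$, so $Z_n$ takes values in $\ell^\infty(\mathcal F)$. We verify the criterion of Proposition 1.1(b). Fix $0<\delta<1$ and put $\gamma=\delta^3$.

*The partition.* Take the compact set $K$ given by (i) at level $\gamma/2$ with $\alpha=\gamma$. Cover it by finitely many open balls of radius $\gamma/4$. Partition $\mathcal F$ into finitely many cells on each of which every center oscillates by at most $\gamma/2$. The open set $G=\{\omega<\gamma\}$ then contains $K$.

Let $D\le2F^*$ be a measurable cover of $\omega(\xi)$. If $\omega(\xi)>\gamma a_n$, then $\xi/a_n\notin G$ and $F>\gamma a_n/2$. Hence
$$\limsup_n\,nP\{D>\gamma a_n\}\le\gamma.\tag{2.2}$$

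For measurable $B\subset S$, define $Z_n^B$ like $Z_n$, with $f1_B$ in place of $f$. Since $|f-g|\le D$ whenever $f$ and $g$ share a cell, the triangle inequality gives
$$E^*\omega(Z_n^B)\le2na_n^{-1}P(D1_B).\tag{2.3}$$
Write $Z_n=Z_n^{B_1}+Z_n^{B_2}+Z_n^{B_3}$, where
$$B_1=\{F^*\le\delta a_n\},\qquad B_2=\{\delta a_n<F^*\le a_n/\delta\},\qquad B_3=\{F^*>a_n/\delta\}.$$

*Small values.* For $k\ge0$, put $s_k=2^{-k}\delta$. Let $N_k$ count the $i\le n$ with $s_k/2<F^*(X_i)/a_n\le s_k$. By (1.1), $EN_k\le Cs_k^{-p}$.

Symmetrize by Proposition 1.1(c) if $p>1$, and apply (1.4) to each of these groups of points, conditionally on the $X_i$. Points with $F^*=0$ contribute nothing. Jensen's inequality then gives
$$E^*\|Z_n^{B_1}\|\le\frac2{a_n}E\Bigl\|\sum_{i=1}^n\varepsilon_i1_{B_1}(X_i)\xi(X_i)\Bigr\|\le C\sum_{k\ge0}s_k(EN_k)^\theta\le C\sum_{k\ge0}s_k^{1-p\theta}\le C\delta^{1-p\theta}.$$
Fubini's theorem applies because the norm in the second expression is measurable. Indeed, on each of finitely many measurable sets it equals some $\|\sum_ic_i\xi(X_i)\|$ with $c_i\in\{-1,0,1\}$.

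*Intermediate values.* On $B_2$ we have $D/a_n\le\gamma+(2/\delta)1\{D>\gamma a_n\}$. Also $nP(B_2)\le\kappa\delta^{-p}$. By (2.3) and (2.2),
$$\limsup_nE^*\omega(Z_n^{B_2})\le2\gamma(\kappa\delta^{-p}+2/\delta)\le C\delta.$$

*Large values.* If $p=1$, then $Z_n^{B_3}=0$ outside an event of probability at most $nP(B_3)\le\kappa\delta$. If $p>1$, integrating (1.1) gives $P(F^*1\{F^*>t\})\le Ct^{1-p}$, so (2.3) yields
$$E^*\omega(Z_n^{B_3})\le C\delta^{p-1}.$$

The constants do not depend on $\delta$, and $1-p\theta>0$. By Markov's inequality, for each $\eta>0$ we therefore have $\limsup_n\Pr^*\{\omega(Z_n)>\eta\}<\eta$ once $\delta$ is small enough. With (ii), Proposition 1.1(b) gives convergence to a Radon law.

Finally, $Z_{kn}$ is $k^{-1/p}$ times a sum of $k$ independent copies of $Z_n$. Letting $n\to\infty$ shows that every finite-dimensional limit is strictly $p$-stable, possibly degenerate. ∎

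The two theorems together give the characterization.

**COROLLARY 2.3.** *Let $1\le p<2$. Let $\mathcal F$ be supremum measurable, with $F$ finite everywhere, and assume $\sup_{f\in\mathcal F}|Pf|<\infty$ if $p>1$. Suppose that $\mathcal F$ is a VC class or satisfies (1.3). Then $Z_n$ converges in law in $\ell^\infty(\mathcal F)$ to a $p$-stable Radon measure if and only if (i) and (ii) hold.*

PROOF. Convergence implies (ii) and eventual tightness, and hence (i) by Theorem 2.1. The converse is Theorem 2.2. ∎

REMARKS. (a) For $1<p<2$, the three statements above contain Romo's Theorem 2.1, Theorem 2.2 and Corollary 2.3. For $p=1$ they contain his Theorem 2.4 and Corollary 2.5. Hypothesis (iii) was used only to obtain (1.4).

(b) The weak law of large numbers follows from the same proofs. Under the hypotheses of Corollary 2.3, $\|Z_n\|\to0$ in outer probability if and only if $t^pP^*\{F>t\}\to0$ as $t\to\infty$. For necessity, take $K=\{0\}$ in the proof of (2.1). For sufficiency, repeat the three estimates in the proof of Theorem 2.2 with $\omega=\|\cdot\|$ and $D=F^*$, for which (2.2) is immediate.
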